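# ADAPTIVE CONTROL OF POSITIVE FALSE DISCOVERY PROPORTIONS: A SHORT PROOF AND TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chi and Tan (2008) proposed a step-up procedure that asymptotically controls the probability of a large false discovery proportion, given some rejection, and that rejects nothing when the target is unattainable. We give a short proof of their four main theorems, with two necessary corrections. The model is theirs: independent *p*-values, a strictly decreasing alternative density, and a fraction $\pi$ of false nulls that is fixed and known or tends to zero. The only limit theory required is the binomial central limit theorem and one martingale maximal inequality. For vanishing $\pi$, we prove subcritical control under a separation condition weaker than the original one. In that case exact control holds at exceedance level $(1-\pi)\alpha$, whereas at level $\alpha$ the original assumptions force the error probability to zero. In the supercritical case, one of the two limiting numbers of rejections must be redefined when a binomial tie occurs.

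*Key words and phrases:* False discovery proportion, multiple testing, reverse martingale, sparsity, step-up procedure.

## 1. Introduction

Many error rates in multiple testing are summaries of the false discovery proportion (FDP). Benjamini and Hochberg (1995) controlled its mean, by what we call the BH procedure. Genovese and Wasserman (2004) and Lehmann and Romano (2005) controlled its upper tail, and Storey (2003) studied its mean given at least one rejection, the pFDR. Chi and Tan (2008), henceforth CT, considered the upper tail given at least one rejection, the pFDEP. They found that it can have a positive lower bound, and built a procedure that adapts to this bound. Their four main theorems, numbered 4.2, 4.3, 5.1 and 5.2, treat attainable (subcritical) and unattainable (supercritical) FDP levels, first for a known and then for a vanishing fraction of false nulls. We prefix their theorem and equation numbers with CT.

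The main difficulty is that the false rejections are counted at a threshold chosen from the same data. CT outlined a normal approximation for this count and placed the details in a supplement. We have not had access to the supplement, and our comparisons are with the published article. For the BH procedure in a fixed model, Neuvial (2008, Theorem 4.2) obtained asymptotic normality of the FDP from Donsker's theorem and Hadamard differentiability of the threshold. Delattre and Roquain (2015, Theorem 4.3) proved asymptotically exact FDP control for a related oracle step-up procedure, assuming a functional central limit theorem. Roquain and Villers (2011) found the exact FDP distribution of step-up procedures with deterministic critical values, and described the CT procedure through such values.

Our aim is to prove the four theorems together by elementary means. A step-up procedure with $R$ rejections passes its test at $R$ and fails it at $R+1$. These two inequalities enclose the FDP between quantities with the same normal limit, so we only need to locate the threshold to first order. No weak convergence of processes, differentiation of the threshold, or analysis of its fluctuations is involved. The ingredients are not new. The normal approximation that we justify is the heuristic in CT's Section 4.2, the reverse martingale was used in multiple testing by Storey, Taylor and Siegmund (2004), and the replacement of a random time by a fixed one follows Anscombe (1952).

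Two printed assertions cannot be proved literally, because they are false. First, the limits in Theorem CT5.1(a),(c) hold at exceedance level $(1-\pi)\alpha$ and fail at $\alpha$. The former is the level that CT's Section 5.1 describes as the one realized. Second, the integer $\ell_1$ in Theorems CT4.3 and CT5.2 needs a different definition in the event of a tie. We give counterexamples to the printed forms and prove the corrected ones. Every other assertion of the four theorems is proved as stated.

Section 2 fixes the model and the procedures. Section 3 states the two limit theorems, which Sections 4 and 5 specialize to known and vanishing fractions of false nulls. Section 6 contains remarks, and the Appendix contains the proofs of the results in Sections 2 and 3.

## 2. Setup

For each $n$, let $(\xi_i,H_i)$, $1\le i\le n$, be iid with $P(H_i=1)=\pi\in(0,1)$. The *p*-value $\xi_i$ is uniform on $(0,1)$ if $H_i=0$ (a true null), and has distribution function $G$ if $H_i=1$. The density $g$ of $G$ is continuous and strictly decreasing on $(0,1]$, and $g(0)=g(0+)$ may be infinite. Put
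$$F(t)=(1-\pi)t+\pi G(t),\qquad f=F'.$$
The procedures use a value $a$ for the fraction of true nulls. We always work in one of two settings.

- **(K)** $\pi$ and $G$ are fixed, and $a=1-\pi$.
- **(S)** $\pi=\pi_n\to0$, $G=G_n$ may vary with $n$, and $a=1$.

In both settings, $1\le a/(1-\pi)\to1$.

**Notation.** Dependence on $n$ is usually suppressed, and "w.h.p." means with probability tending to 1. The ordered *p*-values, almost surely distinct, are $\xi_{n:1}<\dots<\xi_{n:n}$. We write $\mathrm{pbin}(\cdot\,;k,p)$ and $\mathrm{qbin}(\cdot\,;k,p)$ for the distribution and quantile functions of $\mathrm{Bin}(k,p)$, reading $p>1$ as $1$. Also, $\Phi$ is the standard normal distribution function and $\max\emptyset=0$. Let
$$R_t=\#\{i:\xi_i\le t\},\qquad V_t=\#\{i:\xi_i\le t,\ H_i=0\}.$$
If a procedure rejects $R$ nulls, $V$ of them true, then
$$\mathrm{pFDR}=E(V/R\mid R>0),\qquad \mathrm{pFDEP}_x=P(V/R>x\mid R>0).$$
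Its realized power is $\psi_n=(R-V)/(1\vee\sum_iH_i)$.

Fix $\alpha,\gamma\in(0,1)$ and integers $k_n\to\infty$ with $k_n=o(n)$. Let $z=\Phi^{-1}(1-\gamma)$, and
$$p_k=\frac{an\,\xi_{n:(k\vee k_n)}}{k\vee k_n},\qquad
x_k=\begin{cases}z,&k\le k_n,\\ z\sqrt{(1-a\xi_{n:k})/(1-\alpha)},&k>k_n.\end{cases}$$

**The CT procedure:** *Reject the $R$ smallest p-values, where*
$$R=\max\{k\le n:\ \mathrm{qbin}(\Phi(x_k);k,p_k)\le\alpha k\}.\tag{2.1}$$

This is (CT4.7) under (K) and (CT5.1) under (S). Let $R^{\rm a}$ be the value of (2.1) with $k_n$ replaced by $0$. Let $R^{\rm b}$ be its value with $(x_k,p_k)$ replaced by $(z,p_{k_n})$ for every $k$. These are the rules (CT4.7a,b) and (CT5.1a,b). The BH procedure makes $\max\{k:an\xi_{n:k}/k\le\alpha\}$ rejections.

Two propositions supply what we need. The first turns (2.1) into a comparison with critical values.

**Proposition 2.1.** *For $k\ge1$ and $x\in\mathbb R$, the equation $\mathrm{pbin}(\alpha k;k,b)=\Phi(x)$ has a unique solution $b=b_k(x)\in(0,1)$, and $\mathrm{qbin}(\Phi(x);k,p)\le\alpha k$ if and only if $p\le b_k(x)$. As $k\to\infty$, uniformly for bounded $x$,*
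$$b_k(x)=\alpha-x\sqrt{\alpha(1-\alpha)/k}+o(k^{-1/2}).$$

Thus $R=\max\{k:p_k\le c_k\}$ with $c_k=b_k(x_k)$. Since $|x_k|\le|z|/\sqrt{1-\alpha}$,
$$c_k=\alpha-z\sqrt{\alpha(1-a\xi_{n:k})/k}+o(k^{-1/2}),\qquad k>k_n,\tag{2.2}$$
where the remainder has a nonrandom bound.

**Proposition 2.2.** (a) *Let $N_t$ be $R_t$ or $V_t$, and let $m(t)=EN_t$. For $0<s<s'\le1$ and $\delta>0$,*
$$P\Big(\sup_{s\le t\le s'}\Big|\frac{N_t}{m(t)}-\frac{N_{s'}}{m(s')}\Big|>\delta\Big)\le\frac1{\delta^2}\Big(\frac1{m(s)}-\frac1{m(s')}\Big).$$
(b) *For $0<K\le n$ and $0<\delta<1$,*
$$P\Big(\max_{K\le k\le n}\Big|\frac{k}{nF(\xi_{n:k})}-1\Big|>\delta\Big)\le\frac{2}{K\delta^2}.$$

## 3. Subcritical and Supercritical Limits

### 3.1. Motivation

Define
$$\rho(t)=at/F(t),\qquad \rho(0)=a/f(0).$$
Because $F$ is strictly concave, $\rho$ is continuous and strictly increasing, with $\rho(1)=a\le1$. Proposition 2.2(b) shows that, if $K\to\infty$, then uniformly in $k\ge K$,
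$$\frac{nF(\xi_{n:k})}{k}=1+O_P(K^{-1/2}),\qquad \frac{an\xi_{n:k}}{k}=\rho(\xi_{n:k})+O_P(K^{-1/2}).\tag{3.1}$$
To first order, then, the test at $k$ compares $\rho(\xi_{n:k})$ with $\alpha$.

The problem is *subcritical* if $\rho(0)<\alpha<a$ for all large $n$, and *supercritical* if $\liminf\rho(0)>\alpha$. Under (K), $\rho(0)$ is CT's intrinsic bound $\alpha_*=(1-\pi)/f(0)$. Under (S) it differs from that bound by a factor tending to 1. Hence these definitions include the cases treated by CT.

In the subcritical case, let $u\in(0,1)$ solve $\rho(u)=\alpha$, and put
$$r=nF(u)=\frac{nau}{\alpha},\qquad \alpha'=\frac{(1-\pi)\alpha}{a},\qquad \sigma^2=\frac{1-au}{nau}.$$
To locate the threshold near $u$, we use the separation condition
$$nu\Big[\lambda-\frac{G(\lambda u)}{G(u)}\Big]^2\to\infty\quad\text{for each fixed }\lambda>0,\ \lambda\neq1,\tag{3.2}$$
with $G(t)=1$ for $t>1$. By concavity, $G(\lambda u)/G(u)$ lies between $1$ and $\lambda$. So the bracket is bounded, and (3.2) implies $r\ge nu\to\infty$.

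### 3.2. Asymptotic results

**Theorem 3.1. (Subcritical case)** *Under* (K) *or* (S)*, suppose that the problem is subcritical, that* (3.2) *holds, and that $k_n=o(r)$. Then the CT procedure satisfies:*

(a) *$R/r\xrightarrow{P}1$, and $R=R^{\rm a}$ w.h.p.;*

(b) $\displaystyle\frac1\sigma\Big(\frac{V}{\alpha'R}-1\Big)\xrightarrow{d}N(-z,1)$;

(c) $\psi_n/G(u)\xrightarrow{P}1$.

*The three limits also hold for the BH procedure, with $z$ replaced by $0$.*

For the supercritical case, let $t_n=F^{-1}(k_n/n)$ and consider the condition
$$\lim\rho(0)=\lim\rho(t_n)=\alpha_*<1.\tag{3.3}$$
This is automatic under (K), and is condition (CT5.6) under (S). When it holds, write $h_k=\mathrm{pbin}(\alpha k;k,\alpha_*)$ and
$$\ell_0=\max\{k\ge1:h_k\ge1-\gamma\},\qquad \ell_+=\max\{k\ge1:h_k>1-\gamma\},\qquad \gamma_*=1-\sup_{k\ge1}h_k.$$
The quantities $\ell_0$ and $\gamma_*$ are those of CT.

**Theorem 3.2. (Supercritical case)** *Under* (K) *or* (S)*, suppose that the problem is supercritical.*

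(a) *For some constant $K_0$, the CT procedure has $R=R^{\rm b}<K_0$ w.h.p. The number of BH rejections is $O_P(1)$.*

*If* (3.3) *holds as well, then the CT procedure satisfies:*

(b) *$R\in\{\ell_0,\ell_+\}$ w.h.p.;*

(c) *for each fixed $\ell$, the law of $V$ given $R=\ell$ tends to $\mathrm{Bin}(\ell,\alpha_*)$, along those $n$ for which $P(R=\ell)>0$;*

(d) *$\limsup\mathrm{pFDEP}_\alpha\le\gamma$ if $\gamma>\gamma_*$, and $R=0$ w.h.p. if $\gamma<\gamma_*$;*

(e) *$\psi_n\xrightarrow{P}0$, which is also true of the BH procedure.*

## 4. Control: Fixed Known Fraction of False Nulls

The first consequence is Theorem CT4.2.

**Corollary 4.1. (Subcritical control with known $\pi$)** *Under* (K)*, let $\alpha_*<\alpha<1-\pi$. Then the CT procedure has $R/n\xrightarrow{P}F(u)$, $\mathrm{pFDR}\to\alpha$, $\mathrm{pFDEP}_\alpha\to\gamma$, and $R=R^{\rm a}$ w.h.p.*

**Proof.** Here $u$ is constant and $G(t)/t$ is strictly decreasing, so (3.2) holds and $k_n=o(r)$. Also $\alpha'=\alpha$. Theorem 3.1 gives $P(R>0)\to1$, $V/R\xrightarrow{P}\alpha$, and $P(V>\alpha R)\to1-\Phi(z)=\gamma$. Bounded convergence gives the limit of the pFDR. ∎

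For $\alpha<\alpha_*$, Theorem 3.2 gives Theorem CT4.3, except that $\ell_+$ replaces
$$\ell_1=\max\{k\ge1:\mathrm{qbin}(1-\gamma;k,\alpha_*)+1\le\alpha k\}.$$
Unless $h_{\ell_0}=1-\gamma$, we have $\ell_+=\ell_0$. Then $R=\ell_0$ w.h.p., and the printed assertion $P(R\in\{\ell_0,\ell_1\})\to1$ follows. With such a tie, it can fail.

**Example 4.1.** Take $\pi=1/3$ and $G(t)=2t-t^2$, so that $\alpha_*=1/2$. Let $\alpha=1/10$ and $\gamma=3/4$. Then $h_k=2^{-k}$ for $k\le9$, and Hoeffding's inequality gives $h_k\le e^{-0.32k}<1/4$ for $k\ge10$. Hence $\ell_0=2$ and $\ell_+=1$. The inequality defining $\ell_1$ requires both $k\ge10$ and $h_k\ge1/4$, so $\ell_1=0$.

Section A4 shows that, outside an event of vanishing probability, $R=\ell_+$ whenever $p_{k_n}>\alpha_*$. Since $p_{k_n}\ge\alpha_*nF(\xi_{n:k_n})/k_n$,
$$P(p_{k_n}>\alpha_*)\ge P\big(\mathrm{Bin}(n,k_n/n)<k_n\big)\to1/2.$$
Thus $\liminf P(R=1)\ge1/2$, although $1\notin\{\ell_0,\ell_1\}$.

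## 5. Control: Unknown and Vanishing Fraction of False Nulls

Under (S), Theorem 3.2 gives Theorem CT5.2, again with $\ell_+$ in place of $\ell_1$. In the subcritical case, CT assume condition (CT5.4):
$$\frac{nu\pi^2}{(\log n)^4}\Big[\lambda-\frac{G(\lambda u)}{G(u)}\Big]^2\to\infty,\qquad\lambda\ne1.\tag{5.1}$$
They take $k_n\sim c\log n$, or more generally $k_n=o((\log n)^4)$. These assumptions imply (3.2) and $k_n=o(r)$, so Theorem 3.1 applies. It gives $R\xrightarrow{P}\infty$ and parts (b) and (d) of Theorem CT5.1. What remains is the exceedance probability.

**Corollary 5.1. (Subcritical control with vanishing $\pi$)** *Under* (S) *and the assumptions of Theorem 3.1, the CT procedure satisfies*
$$\mathrm{pFDEP}_{(1-\pi)\alpha}\to\gamma,\qquad \mathrm{pFDEP}_\alpha=1-\Phi\big(z+\pi\sqrt{nu}\big)+o(1).\tag{5.2}$$
*The BH procedure satisfies* (5.2) *with $\gamma=1/2$ and $z=0$. The same limits hold without conditioning on $R>0$.*

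**Proof.** Now $\alpha'=(1-\pi)\alpha$ and $P(R>0)\to1$. Let $W$ be the variable in Theorem 3.1(b). Then $V/R>\alpha'$ means $W>0$, and $V/R>\alpha$ means $W>\pi/\{(1-\pi)\sigma\}$. From $u/\alpha=F(u)\le u+\pi$ we get $u\to0$, so the last bound equals $(1+o(1))\pi\sqrt{nu}$. Both claims follow, since the distribution function of $W$ converges uniformly to the continuous function $\Phi(z+\cdot)$. ∎

The first limit in (5.2) is Theorem CT5.1(a),(c), read at the realized level $(1-\pi)\alpha$. The second explains why that reading is necessary. Condition (5.1) forces $\pi\sqrt{nu}\to\infty$, so under it $\mathrm{pFDEP}_\alpha\to0$ for both procedures. Control at level $\alpha$ therefore holds but is not exact. Under the assumptions of the corollary, the printed limits $\gamma$ and $1/2$ are correct precisely when $\pi^2nu\to0$. Condition (3.2) allows this, while (5.1) excludes it.

**Example 5.1.** Let $G(t)=\sqrt t$, $\pi=n^{-s}$ with $s>0$, and $k_n\sim c\log n$. Then $\rho(0)=0$ and $\sqrt u=\alpha\pi/(1-\alpha+\alpha\pi)$, so $u$ has order $n^{-2s}$. Condition (5.1) holds for $s<1/4$, and (3.2) holds for $s<1/2$. For the CT procedure, $\mathrm{pFDEP}_\alpha\to0$ when $s<1/4$, and $\mathrm{pFDEP}_\alpha\to\gamma$ when $1/4<s<1/2$.

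The formula also agrees with CT's simulations. Their Table 3 includes $n=20{,}000$, $\pi=0.05$, $G(t)=1-(1-t)^{199}$, $\alpha=0.2$ and $\gamma=0.05$. Here $\pi\sqrt{nu}\approx0.74$, and (5.2) gives about $0.009$ for the CT procedure and $0.23$ for the BH procedure. The reported values are $0.01$ and $0.22$.

## 6. Remarks

First, the same proofs cover the pFDR rule $\max\{k:p_k\le\alpha\}$ of Theorem CT4.1. Under (K) with $\alpha_*<\alpha<1-\pi$, the BH procedure makes more than $k_n$ rejections w.h.p., and the two rules then coincide. If $\alpha<\alpha_*$, the first paragraph of Section A4 shows that the rule rejects nothing w.h.p.

Second, the binomial quantiles enter the subcritical limits only through (2.2). Any other critical values with that expansion give the same limits.

Third, independence is used both in the martingale and in the binomial laws. We make no claim about dependent *p*-values or an estimated $\pi$.

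## Appendix: Theoretical Details

We use two standard results. One is that a standardized binomial variable tends in law to $N(0,1)$ when its variance tends to infinity. The other is Doob's inequality: a square-integrable martingale $Y_0,\dots,Y_J$ satisfies $P(\max_j|Y_j-Y_0|>\delta)\le E(Y_J-Y_0)^2/\delta^2$.

### A1. Proof of Proposition 2.1

Since $0\le\lfloor\alpha k\rfloor<k$, the function $p\mapsto\mathrm{pbin}(\alpha k;k,p)$ decreases continuously and strictly from $1$ to $0$ on $[0,1]$. Moreover, $\mathrm{qbin}(\Phi(x);k,p)\le\alpha k$ means $\mathrm{pbin}(\alpha k;k,p)\ge\Phi(x)$. This proves the first assertion.

Put $s_k=\sqrt{\alpha(1-\alpha)/k}$. By the central limit theorem, $\mathrm{pbin}(\alpha k;k,\alpha-ys_k)\to\Phi(y)$ for each $y$. Taking $y=x\pm\epsilon$ shows that $(\alpha-b_k(x))/s_k\to x$. These functions of $x$ are increasing and their limit is continuous, so the convergence is uniform on bounded sets. ∎

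### A2. Proof of Proposition 2.2

(a) For $t<t'$, the law of $N_t$ given $(N_v)_{v\ge t'}$ is $\mathrm{Bin}(N_{t'},m(t)/m(t'))$. So $N_t/m(t)$ is a martingale as $t$ decreases. Its variance is $1/m(t)-1/n$, and hence its increment from $s'$ to $s$ has second moment $1/m(s)-1/m(s')$. Apply Doob's inequality on finite grids, and refine the grids using right continuity.

(b) Apply (a) to $R_t$, with $nF(s)=K/2$ and $s'=1$. Except with probability at most $2/(K\delta^2)$, we have $|R_t/(nF(t))-1|\le\delta$ throughout $[s,1]$. In that case $R_s<K$, so $\xi_{n:k}>s$ for all $k\ge K$. Now take $t=\xi_{n:k}$. ∎

### A3. Proof of Theorem 3.1

We treat both procedures together. For BH, take $c_k=\alpha$ and $z=0$, so that (2.2) still holds.

The equation $au=\alpha F(u)$ gives
$$au\le\alpha,\qquad \pi G(u)=(1-\alpha')F(u)\ge(1-\alpha)F(u).\tag{A.1}$$
Hence $\sigma^2=(1-au)/(\alpha r)$ has exact order $1/r$. Also $\limsup F(u)<1$, because $F(u)$ is constant under (K) and is at most $\pi/(1-\alpha)$ under (S). For $\lambda$ near 1,
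$$\rho(\lambda u)-\alpha=\alpha(1-\alpha')\frac{F(u)}{F(\lambda u)}\Big[\lambda-\frac{G(\lambda u)}{G(u)}\Big].$$
Since $F(\lambda u)\le(\lambda\vee1)F(u)$, condition (3.2) implies, for $\lambda>1$ near 1,
$$\sqrt r\,\{\rho(\lambda u)-\alpha\}\to\infty,\qquad \sqrt r\,\{\rho(u/\lambda)-\alpha\}\to-\infty.\tag{A.2}$$

*Step 1: locating the threshold.* By (2.2) and (3.1), uniformly in $k\ge r/2$,
$$F(\xi_{n:k})=\frac kr\,F(u)(1+o_P(1)),\qquad p_k-c_k=\rho(\xi_{n:k})-\alpha+O_P(r^{-1/2}).\tag{A.3}$$
Fix $\lambda>1$ near 1. W.h.p., every $k\ge\lambda^2r$ has $F(\xi_{n:k})\ge\lambda F(u)\ge F(\lambda u)$. Then $\xi_{n:k}\ge\lambda u$, and (A.2) and (A.3) show that w.h.p. $p_k>c_k$ for all these $k$. Likewise, $k=\lfloor r/\lambda^2\rfloor$ w.h.p. has $F(\xi_{n:k})\le F(u)/\lambda\le F(u/\lambda)$, and so $p_k\le c_k$.

Thus $R/r\xrightarrow{P}1$, and in particular $k_n<R<n$ w.h.p. The rules defining $R$ and $R^{\rm a}$ use the same tests at $k>k_n$, which proves (a).

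From now on, $j$ stands for either $R$ or $R+1$. By (A.3), $F(\xi_{n:j})/F(u)\xrightarrow{P}1$. Since $f\ge1-\pi$ and $F(u)\le u/\alpha$, it follows that $\xi_{n:j}/u\xrightarrow{P}1$. Then (2.2) yields
$$c_j=\alpha\{1-z\sigma+o_P(\sigma)\}.\tag{A.4}$$

*Step 2: counting true nulls.* Put $M_t=V_t/\{n(1-\pi)t\}$. As $V_u\sim\mathrm{Bin}(n,(1-\pi)u)$ and $\mathrm{Var}(M_u)\sim\sigma^2$, we have $Z_n=(M_u-1)/\sigma\xrightarrow{d}N(0,1)$. Proposition 2.2(a), applied on $[u/\lambda,\lambda u]$, gives
$$P\big(|M_{\xi_{n:j}}-M_u|>2\delta\sigma\big)\le o(1)+\frac{\lambda-1/\lambda}{\delta^2\sigma^2n(1-\pi)u}.$$
By (A.1), $\sigma^2n(1-\pi)u$ is bounded away from $0$. Letting $n\to\infty$ and then $\lambda\downarrow1$, we obtain
$$M_{\xi_{n:j}}=1+\sigma Z_n+o_P(\sigma).\tag{A.5}$$

*Step 3: enclosing the FDP.* For $k>k_n$, the definitions give
$$V_{\xi_{n:k}}/k=(\alpha'/\alpha)\,M_{\xi_{n:k}}\,p_k.$$
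By maximality of $R$, we have $p_R\le c_R$ and $p_{R+1}>c_{R+1}$. Also $V_{\xi_{n:R}}=V$ and $V_{\xi_{n:(R+1)}}\le V+1$. Therefore
$$\frac{\alpha'}{\alpha}M_{\xi_{n:(R+1)}}c_{R+1}-\frac1R\ \le\ \frac VR\ \le\ \frac{\alpha'}{\alpha}M_{\xi_{n:R}}c_R.$$
By (A.4), (A.5) and $1/R=o_P(\sigma)$, both bounds equal $\alpha'\{1+\sigma(Z_n-z)+o_P(\sigma)\}$. This proves (b).

Finally, (a), (b) and (A.1) give
$$R-V=(1-\alpha')r(1+o_P(1))=n\pi G(u)(1+o_P(1)).$$
Since $n\pi\ge(1-\alpha)r\to\infty$, we also have $\sum_iH_i=n\pi(1+o_P(1))$, and (c) follows. ∎

### A4. Proof of Theorem 3.2

(a) Choose $\beta$ with $\alpha<\beta<\liminf\rho(0)$. By (3.1) with $K=k_n$, w.h.p. $p_k>\beta$ for all $k$. By Proposition 2.1, there is a $K_0$ such that $b_k(x)<\beta$ whenever $k\ge K_0$ and $|x|\le|z|/\sqrt{1-\alpha}$. So w.h.p. the rules defining $R$ and $R^{\rm b}$ fail every test with $k\ge K_0$. Their other tests agree once $k_n\ge K_0$. Thus, w.h.p.,
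$$R=R^{\rm b}=\max\{k<K_0:\ p_{k_n}\le b_k(z)\}.\tag{A.6}$$

For BH, fix $\delta\in(0,1)$ with $\beta/(1+\delta)>\alpha$. By Proposition 2.2(b), for fixed $K$ and large $n$, with probability at least $1-2/(K\delta^2)$ we have $an\xi_{n:k}/k\ge\beta/(1+\delta)$ for all $k\ge K$. There are then fewer than $K$ rejections.

(b) Since $f\ge1-\pi$,
$$|p_{k_n}-\rho(t_n)|=\frac{an}{k_n}|\xi_{n:k_n}-t_n|\le\frac a{1-\pi}\Big|\frac{nF(\xi_{n:k_n})}{k_n}-1\Big|\xrightarrow{P}0.$$
Hence $p_{k_n}\xrightarrow{P}\alpha_*$. Now $\ell_0$ and $\ell_+$ are the largest $k$ with $\alpha_*\le b_k(z)$ and $\alpha_*<b_k(z)$, respectively, and both are less than $K_0$. Only finitely many constants $b_k(z)$ occur in (A.6). So w.h.p. $R=\ell_0$ if $p_{k_n}\le\alpha_*$, and $R=\ell_+$ otherwise.

(c) Let $\ell\ge1$, the case $\ell=0$ being trivial. Given the *p*-values, the $H_i$ are independent, with conditional probability $(1-\pi)/f(\xi_i)$ of being $0$. By concavity, for $t\le t_n/2$,
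$$\frac a{\rho(0)}\ge f(t)\ge\frac{F(t_n)-F(t_n/2)}{t_n/2}\ge\frac{2a}{\rho(t_n)}-\frac a{\rho(0)}.$$
So by (3.3), $(1-\pi)/f(t)\to\alpha_*$ uniformly on $[0,t_n/2]$. It suffices to show that $P(\xi_{n:\ell}>t_n/2\mid R=\ell)\to0$.

The count $R$ is a function of $(\xi_{n:k})_{k\ge k_n}$. Given these values, with $y=\xi_{n:k_n}$, the smaller *p*-values form an iid sample of size $k_n-1$ from $F/F(y)$ on $[0,y]$. For large $n$, $R=\ell$ implies $p_{k_n}<1$, and thus $y<t_n/\rho(t_n)<t_n/\alpha$. By concavity, each point of the sample then lies in $[0,t_n/2]$ with probability at least $\alpha/2$. Therefore
$$P(\xi_{n:\ell}>t_n/2\mid R=\ell)\le\mathrm{pbin}(\ell-1;k_n-1,\alpha/2)\to0.$$

(d) If $\gamma<\gamma_*$, then $\ell_0=\ell_+=0$, and (b) applies. If $\gamma>\gamma_*$, then $\ell_0\ge\ell_+\ge1$, so $R>0$ w.h.p. For $\ell\in\{\ell_0,\ell_+\}$, part (c) gives $P(V>\alpha\ell\mid R=\ell)\to1-h_\ell\le\gamma$. Average over these values using (b).

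(e) By (a), $R=O_P(1)$ for both procedures, so it is enough that $n\pi\to\infty$. This is clear under (K). Under (S), by (3.3),
$$n\pi\ge n\{F(t_n)-t_n\}=k_n\{1-\rho(t_n)\}\to\infty.\qquad∎$$
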